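# Entanglement Against Adversaries: Optimal Shadow Tomography with k-Copy Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Shadow tomography asks for the expectation values of $M$ bounded observables on an unknown $d$-dimensional state. Aliakbarpour et al. [ABC+25] showed that if an adversary replaces a $\gamma$-fraction of the outcomes, non-adaptive single-copy algorithms have error $\tilde\Omega(\gamma\sqrt{\min\{M,d\}})$. They nearly matched this bound for $M\ge d$.

We determine how far entanglement lowers this barrier. For $n$ adaptive rounds, each measuring $k$ copies jointly, the optimal error is
$$\tilde\Theta\left(\frac{1}{\sqrt k}\min\left\{1,\ \Big(\gamma+\frac1{\sqrt n}\Big)\sqrt\kappa\right\}\right),\qquad \kappa=\max\left\{1,\min\Big\{\frac Mk,\frac d{\sqrt k}\Big\}\right\}.$$
No relation among $M,d,k,n$ is assumed, and non-adaptive algorithms attain the rate. In high dimension, with few corruptions and $k$ up to nearly $M$, the limiting error is $\Theta(\gamma\sqrt M/k)$ with no logarithmic loss. This gains a factor $k$, where averaging would suggest $\sqrt k$. The main construction is an exactly unbiased joint measurement of all $M$ observables, whose back-action is offset by conjugate copies of a coarse estimate of the state.

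## 1 Introduction

An experiment on a quantum system usually aims at a list of expectation values. Shadow tomography [Aar18] estimates such a list at much lower cost than reconstructing the state. Its usual guarantees, however, assume that every recorded outcome is genuine.

The adversarial corruption model [ABCL25] drops this assumption. For shadow tomography in this model, [ABC+25] proved that non-adaptive single-copy algorithms have error $\tilde\Omega(\gamma\sqrt{\min\{M,d\}})$, however many copies they use. They also achieved error $O(\gamma\log(1/\gamma)\max_i\|O_i\|_{\rm HS})$ from $O(\gamma^{-2}\log(M/\delta))$ outcomes.

For long lists on many qubits, this lower bound is severe. We ask how much of it can be removed by a device that measures $k$ copies at once, and answer the question for every $k$, up to logarithmic factors.

### 1.1 Adversarial corruption model for k-copy shadow tomography

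We are given Hermitian $O_1,\dots,O_M\in\mathbb C^{d\times d}$ with $\|O_i\|\le1$, where $M,d\ge2$. For the unknown state $\rho$, write $\theta_i=\operatorname{Tr}[O_i\rho]$. We assume $0<\gamma\le1/100$ unless stated otherwise.

**Definition 1.1.** An algorithm runs for $n$ rounds.

1. In each round it chooses a POVM on $k$ fresh copies of $\rho$. The choice may depend on its random seed and the outcomes reported so far.
2. An adversary who knows $\rho$ and the POVM sees the outcome and may report a different one. It does so in at most $\gamma n$ rounds.
3. After the last round the algorithm outputs $E_1,\dots,E_M$.

It *achieves error* $\varepsilon$ if $\max_i|E_i-\theta_i|\le\varepsilon$ with probability at least $1-\delta$, for every state and adversary. By default $\delta=1/3$.

Against a non-adaptive algorithm, the adversary may see all outcomes before acting. The non-adaptive case $k=1$ is thus the model of [ABC+25]. As there, the budget counts outcomes, and each outcome now comes from $k$ copies.

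### 1.2 Results

We begin with the error that no number of rounds can remove.

**Theorem 1.2.** There are observables for which every algorithm, adaptive or not and for any $n$, has error
$$\Omega\left(\frac\gamma{\sqrt k}+\min\left\{\frac{\gamma\sqrt M}{k},\ \frac{\gamma\sqrt d}{k^{3/4}},\ \sqrt{\frac\Lambda k},\ 1\right\}\right),\qquad \Lambda=\log\left(1+\gamma\sqrt{\frac{M}{k\log M}}\right).$$
For $k=1$ the term containing $\Lambda$ can be omitted.

Our algorithms use the same number of outcomes as that of [ABC+25]. Put
$$B=\max_i\|O_i\|_{\rm HS}\le\sqrt d,\qquad L=\log\frac{Mk}\gamma,\qquad r=\min\{k,\lceil6\sqrt k+\log(1/\gamma)\rceil\}.$$

**Theorem 1.3.** For all observables and all $n\ge C\gamma^{-2}\log(M/\delta)$, each of the following errors is achieved by repeating one $k$-copy POVM:

- **(a)** $O\big(\gamma\sqrt M/k+\gamma\min\{1,L^{3/2}/\sqrt k\}\big)$;
- **(b)** $O\big(\gamma B\sqrt r/k+\gamma/\sqrt k\big)$;
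- **(c)** $O\big(\log(M)/\sqrt k\big)$.

Part (a) is our main algorithmic result. The first term of (b) is $O(\gamma B/k^{3/4})$ when $\gamma\ge e^{-\sqrt k}$. Part (c) follows directly from [GPS+26, JHL26] and is included to complete the picture.

The number of rounds is also nearly optimal.

**Theorem 1.4.** Even for $\gamma=0$, there are observables for which every $n$-round algorithm has error
$$\Omega\left(\frac1{\sqrt{nk}}+\min\left\{\frac{\sqrt M}{k\sqrt{n\log(2n)\log M}},\ \frac{\sqrt d}{k^{3/4}\sqrt n},\ \frac1{\sqrt{k\log(2n)}}\right\}\right).$$

**Corollary 1.5.** Let $\varepsilon^*$ be the optimal error for the worst list of observables, and let $\kappa=\max\{1,\min\{M/k,d/\sqrt k\}\}$.

1. For all $M,d,k,n$ and $0\le\gamma\le1/100$, up to powers of $\log(Mnk)$,
$$\varepsilon^*=\tilde\Theta\Big(k^{-1/2}\min\{1,(\gamma+n^{-1/2})\sqrt\kappa\}\Big).$$
2. Suppose $n\ge C\gamma^{-2}\log M$, $d\ge M/\sqrt k$, $k\le\max\{\sqrt M,M/L^3\}$ and $\gamma\le\sqrt{k/(M\log M)}$. Then $\varepsilon^*=\Theta(\gamma\sqrt M/k)$.

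At $k=1$ the theorems give the limiting error $\Theta(\min\{1,\gamma\sqrt{\min\{M,d\}}\})$, so they contain both main theorems of [ABC+25]. At $\gamma=0$, part 1 gives the tradeoff between entanglement and accuracy for ordinary shadow tomography.

Logarithmic gaps remain in general. For example, for constant $\gamma$, large $d$ and $\log^2M\le k\le\sqrt M$, our bounds are $\sqrt{\log(M)/k}$ and $\log(M)/\sqrt k$. This mirrors the open gap between $\log M$ and $\log^2M$ copies for unrestricted shadow tomography. We make no claim about running time, and for $k>\sqrt M$ the measurement in (a) relies on a minimax argument.

### 1.3 Related works

**Adversarial corruption.** The closest works are [ABCL25, ABC+25], and we use their coupling adversary. The single-copy scales $\sqrt M$ and $\sqrt d$ are also familiar from joint measurability; see [BLN25]. Our contribution is the dependence on $k$.

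**Shadow tomography.** Sequential weak measurements achieve $\tilde O(\sqrt M/\varepsilon^2)$ copies [Sin25, COPW26]. Pretty good measurements and the minimax theorem achieve $O(\log M\log(M/\delta)/\varepsilon^2)$ [GPS+26, JHL26]. Li [Li26] obtains polylogarithmic copy complexity in polynomial time, and shows that polylogarithmic copy complexity requires $k=\Omega(\log M)$. Applied within each round, these results give guarantees that do not improve as $\gamma\to0$.

**Limited entanglement.** Full tomography with $k\le d^2$ copies per measurement takes $\Theta(d^3/(\sqrt k\varepsilon^2))$ copies [CLL24, PSW26, KLMR26]. We use the Schur–Weyl estimates of [CLL24], and our random observables are those of [CCHL21]. The measurement in (b) is a Gaussian form of the purification-based measurement of [PSTW25]. Shadow tomography with few-copy measurements has been studied for Pauli observables and at high precision [CGY24, CGZ26]. We know of no earlier bound with the dependence $M/k$ for general lists.

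**Conjugate states.** Cancelling commutators with a conjugate system is an established idea [TC12, KWM24]. Reference states that mimic the input are used for Pauli observables in [KGKB25].

## 2 Technical overview

### 2.1 Obstacles for existing algorithms

Suppose each round yields an unbiased estimate of every $\theta_i$, concentrated in a window of width $R$. Clipping and averaging then gives error $O(\gamma R)$.

A natural attempt is to measure each observable weakly on all $k$ copies, one observable after another. This meets two obstacles. Earlier measurements bias the later ones, and repetition does not remove bias. They also rotate all $k$ copies by the *same* random unitary, and the resulting fluctuation does not average out over the copies.

### 2.2 Our algorithms

The average disturbance is a known invertible linear map. Applying its inverse to each later observable removes the bias exactly.

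For the common rotation, we spend half the copies on a coarse estimate $\sigma$. We then couple copies of $\bar\sigma$ to the same meters with the opposite sign. The rotation now enters only through $\rho-\sigma$, so $\sigma$ need only predict most observables from one known distribution. This can be done with no dependence on $d$, and gives (a).

For (b), we construct a bounded complex statistic with mean close to $a^k$, where $\operatorname{Im}a$ is exactly proportional to $\theta_i$. Corruption moves its average by $O(\gamma)$, and taking a $k$-th root divides this error by $k$.

### 2.3 Lower bound

We use the states $(I\pm\varepsilon O_i)/d$ for random $O_i$. For a fixed measurement, their outcome distributions are on average within $O(\varepsilon k^{3/4}/\sqrt d)$ of a common one. The algorithm, however, chooses its measurement after seeing the list. Symmetrization bounds this advantage by the norm of a random matrix sum, whose linear part contributes $\varepsilon k/\sqrt M$. Truncating the remainder lets the argument continue when $\varepsilon\sqrt k\gg1$.

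## 3 Preliminaries

Logarithms are natural, $c,C>0$ are universal constants that may change between lines, and $\|\cdot\|$ is the operator norm. We write $\mathcal M(\omega)$ for the outcome distribution of a POVM $\mathcal M$ on $\omega$. Sums over outcomes stand for integrals when necessary. On a tensor power, $J(H)=\sum_jH^{(j)}$ is the sum of $H$ over the factors.

### 3.1 Schur–Weyl duality

Write $(\mathbb C^d)^{\otimes k}=\bigoplus_\lambda\mathcal H_\lambda$, where $\lambda$ ranges over partitions of $k$ with $h(\lambda)\le d$ rows. Let $\Pi_\lambda$ project onto $\mathcal H_\lambda$, and put $u_\lambda=d^{-k}\operatorname{Tr}\Pi_\lambda$.

An operator that commutes with permutations of the factors preserves each $\mathcal H_\lambda$. Averaging it under conjugation by $U^{\otimes k}$, for Haar-random $U$, replaces it on each $\mathcal H_\lambda$ by a scalar with the same trace. The following estimates are known (see [CLL24]), and we recall their proofs.

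**Lemma 3.1.** Draw $\lambda$ with probability $\operatorname{Tr}[\Pi_\lambda\rho^{\otimes k}]$.

1. For every $\lambda$ and Hermitian $H$, $\|J(H)\Pi_\lambda\|\le\|\lambda\|_2\|H\|_{\rm HS}$.
2. $\Pr[h(\lambda)\ge j]\le4^{-j}$ for integers $j\ge2e\sqrt k$.
3. If $k\le d^2$ and $\operatorname{Tr}\rho^2\le2/d$, then $\mathbb E\|\lambda\|_2^2\le8k^{3/2}$.

*Proof.* (1) The eigenvalues of $J(H)$ on $\mathcal H_\lambda$ are inner products of the spectrum of $H$ with weights. Each weight is a convex combination of permutations of $\lambda$.

(2) By the RSK correspondence, $h(\lambda)$ has the law of the length of the longest strictly decreasing subsequence of an i.i.d. word. The probability is therefore at most $\binom kj/j!\le(e^2k/j^2)^j$.

(3) The sum of all transpositions acts on $\mathcal H_\lambda$ as $(\|\lambda\|_2^2-\|\lambda'\|_2^2)/2$, where $\lambda'$ is the transposed partition. Hence $\mathbb E\|\lambda\|_2^2\le k^2\operatorname{Tr}\rho^2+k\,\mathbb Eh(\lambda)$, and (2) gives $\mathbb Eh(\lambda)\le6\sqrt k$. ∎

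Let $\{F_x\}$ be a POVM, let $X_1,\dots,X_M$ be permutation-invariant Hermitian operators, and let $p\in\{1,2\}$. Diagonalizing each $\Pi_\lambda F_x\Pi_\lambda$ and using convexity gives
$$\sum_x\frac{\operatorname{Tr}F_x}{d^k}\sum_i\left|\frac{\operatorname{Tr}[F_xX_i]}{\operatorname{Tr}F_x}\right|^p\le\sum_\lambda u_\lambda\sup_{\psi\in\mathcal H_\lambda}\sum_i|\langle\psi|X_i|\psi\rangle|^p.\tag{1}$$
Here and below $\psi$ is a unit vector.

### 3.2 Concentration

**Haar measure** [MM13]. Call $F:U(d)^M\to\mathbb R$ *$K$-Lipschitz* if it changes at rate at most $K(\sum_i\|H_i\|_{\rm HS}^2)^{1/2}$ along every curve $(e^{\mathrm itH_i}U_i)_i$. For independent Haar unitaries,
$$\Pr[|F-\mathbb EF|>x]\le2e^{-cdx^2/K^2}.\tag{2}$$

**Matrix sums** [Tro15, Theorems 4.1.1 and 6.1.1]. Let $s_i$ be independent uniform signs. Fixed Hermitian $N\times N$ matrices satisfy
$$\mathbb E\Big\|\sum_i s_iA_i\Big\|\le C\Big\|\sum_i A_i^2\Big\|^{1/2}\sqrt{\log2N}.\tag{3}$$
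Independent centered Hermitian $N\times N$ matrices with $\|A_i\|\le b$ satisfy
$$\mathbb E\Big\|\sum_i A_i\Big\|\le C\Big\|\sum_i\mathbb EA_i^2\Big\|^{1/2}\sqrt{\log2N}+Cb\log2N.\tag{4}$$

## 4 Lower bound

Until Section 4.4, let $d$ be even, $k\le d^2$ and $0<\varepsilon\le1/2$. Fix a traceless diagonal matrix $Z$ with entries $\pm1$. Put $O_U=UZU^\dagger$ and $\rho_U=(I+\varepsilon O_U)/d$. The observables are $O_i=O_{U_i}$ for independent Haar unitaries $U_i$, and the hard states are $\rho_{i,\pm}=(I\pm\varepsilon O_i)/d$.

### 4.1 Reduction to one round

**Lemma 4.1.** Fix the observables and let $(i,\pm)$ be uniform. No algorithm achieves error below $\varepsilon$ if there is a $k$-copy state $\tau$ satisfying either of the following.

1. For every POVM, $\mathbb E\,d_{\rm TV}(\mathcal M(\rho_{i,\pm}^{\otimes k}),\mathcal M(\tau))\le\gamma/10$.
2. There are states $\omega_{i,\pm}$ within trace distance $1/(20n)$ of $\rho_{i,\pm}^{\otimes k}$ such that, for every POVM, $\mathbb E\,{\rm KL}(\mathcal M(\tau)\,\|\,\mathcal M(\omega_{i,\pm}))\le1/(200n)$.

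*Proof.* Let $Q$ be the law of the uncorrupted transcript, seed included, when each round receives $\tau$. Since $\operatorname{Tr}[O_i\rho_{i,\pm}]=\pm\varepsilon$, any output is correct for at most one of the two signs. An output computed from $Q$ thus succeeds with probability at most $1/2$. It suffices to bring the actual transcript within average total variation distance $1/10$ of $Q$.

Under (1), first ignore the budget. In each round the adversary uses a maximal coupling to report a sample from $\mathcal M(\tau)$. The reported transcript has law $Q$ for every $(i,\pm)$, so each chosen POVM is independent of $(i,\pm)$. The expected number of changes is therefore at most $\gamma n/10$. By Markov's inequality, enforcing the budget alters the process with probability at most $1/10$.

Under (2), no adversary is needed. Replacing every block by $\omega_{i,\pm}$ costs at most $1/20$. By the chain rule, the divergence of $Q$ from the resulting law is on average at most $1/200$. Pinsker's inequality gives another $1/20$. ∎

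### 4.2 Total variation in one round

**Lemma 4.2.** Let $\tau=\mathbb E_U\rho_U^{\otimes k}$ and $\chi=\sqrt{(1+\varepsilon^2)^k-1-k\varepsilon^2}$. Then
$$\mathbb E\sup_{\mathcal M}\frac1M\sum_id_{\rm TV}(\mathcal M(\rho_{U_i}^{\otimes k}),\mathcal M(\tau))\le C\left(\frac{\varepsilon k^{3/4}}{\sqrt d}+\frac{\varepsilon k}{\sqrt M}+\chi\sqrt{\frac{k\log d}M}\right).$$

*Proof.* Put $X_U=d^k(\rho_U^{\otimes k}-\tau)$ and $p_\lambda=\operatorname{Tr}[\Pi_\lambda\rho_U^{\otimes k}]$. The latter does not depend on $U$.

*Step 1: a fixed vector.* For $\psi\in\mathcal H_\lambda$ let $f(U)=d^k\langle\psi|\rho_U^{\otimes k}|\psi\rangle$, so that $\mathbb Ef=p_\lambda/u_\lambda$. Along the curve $e^{\mathrm itH}U$,
$$\frac{d}{dt}\rho^{\otimes k}=(\rho^{1/2})^{\otimes k}J(K)(\rho^{1/2})^{\otimes k},\qquad K=\mathrm i\rho^{-1/2}[H,\rho]\rho^{-1/2}.$$
Here $\|K\|_{\rm HS}\le4\varepsilon\|H\|_{\rm HS}$ and $(\rho^{1/2})^{\otimes k}\psi\in\mathcal H_\lambda$. By Lemma 3.1(1), $\log f$ is $4\varepsilon\|\lambda\|_2$-Lipschitz.

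Let $\alpha=\varepsilon\|\lambda\|_2/\sqrt d$. If $\alpha\le1$, then (2) gives $\mathbb E|f-e^{\mathbb E\log f}|\le C\alpha e^{\mathbb E\log f}\le C\alpha\,\mathbb Ef$. If $\alpha>1$, we use $\mathbb E|f-\mathbb Ef|\le2\mathbb Ef$. In both cases,
$$\mathbb E|\langle\psi|X_U|\psi\rangle|\le C\frac{\varepsilon\|\lambda\|_2}{\sqrt d}\cdot\frac{p_\lambda}{u_\lambda}.\tag{5}$$

*Step 2: truncation.* Write $X_U=\varepsilon J(O_U)+R_U$. The remainder $R_U$ is
$$\sum_{S\subseteq[k],\,|S|\ge2}\varepsilon^{|S|}\prod_{j\in S}O_U^{(j)}$$
minus its Haar average. The summands are Hilbert–Schmidt orthogonal, and Haar averaging is an orthogonal projection. Hence $d^{-k}\operatorname{Tr}R_U^2\le\chi^2$. With $v_\lambda^2=\operatorname{Tr}[\Pi_\lambda R_U^2]/\operatorname{Tr}\Pi_\lambda$, Cauchy–Schwarz gives $\sum_\lambda u_\lambda v_\lambda\le\chi$.

Put $\eta=\sqrt{\log(2d^k)/M}$. Split $R_U=R_U'+R_U''$ spectrally, so that on $\mathcal H_\lambda$ the part $R_U'$ keeps the eigenvalues of modulus at most $v_\lambda/\eta$. Both parts are permutation-invariant. On $\mathcal H_\lambda$ we therefore have
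$$\mathbb E(R_U')^2\preceq v_\lambda^2I,\qquad\mathbb E|R_U''|\preceq\eta v_\lambda I.\tag{6}$$
Also $d^{-k}\|R_U''\|_1\le\eta\chi$ for every $U$. Let $X_U'=X_U-R_U''$. By (1), the supremum in the lemma is at most $\eta\chi+\sum_\lambda u_\lambda S_\lambda$, where
$$S_\lambda=\sup_{\psi\in\mathcal H_\lambda}\frac1M\sum_i|\langle\psi|X_{U_i}'|\psi\rangle|.$$

*Step 3: all vectors.* Symmetrization and the contraction principle [LT91, Theorem 4.12], applied to the absolute value, give
$$\mathbb ES_\lambda\le\sup_{\psi\in\mathcal H_\lambda}\mathbb E|\langle\psi|X_U'|\psi\rangle|+\frac CM\,\mathbb E\Big\|\sum_is_iX_{U_i}'\Pi_\lambda\Big\|.$$
By (6), the first term is at most the right side of (5) plus $\eta v_\lambda$. By (4) and (6), the operators $R'_{U_i}$ contribute at most $C\eta v_\lambda$ to the second term.

The linear part contributes at most $C\varepsilon kM^{-1}\mathbb E\|\sum_is_iO_i\|$. For a fixed unit vector $\phi\in\mathbb C^d$, the function $\sum_is_i\langle\phi|O_i|\phi\rangle$ is centered and $2\sqrt M$-Lipschitz. Applying (2) over a $1/4$-net of size $9^{2d}$ gives $\mathbb E\|\sum_is_iO_i\|\le C\sqrt M$.

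Sum these bounds with weights $u_\lambda$. Lemma 3.1(3) gives $\sum_\lambda p_\lambda\|\lambda\|_2\le\sqrt8\,k^{3/4}$, which completes the proof. ∎

### 4.3 Divergence in one round

**Lemma 4.3.** Let $t=\sqrt{2\log(120n)}$ and assume $\varepsilon t\sqrt k\le1/16$. There are states $\omega_U$, determined by $O_U$ and within trace distance $1/(20n)$ of $\rho_U^{\otimes k}$, such that $\tau=\mathbb E_U\omega_U$ satisfies
$$\mathbb E\sup_{\mathcal M}\frac1M\sum_i{\rm KL}(\mathcal M(\tau)\,\|\,\mathcal M(\omega_{U_i}))\le C\varepsilon^2\left(\frac{k^{3/2}}d+\frac{k^2t^2\log d}M\right).$$

*Proof.* We have $\rho_U^{\otimes k}\propto e^{aJ(O_U)}$ with $a=\operatorname{artanh}\varepsilon\le2\varepsilon$. Let $\omega_U=d^{-k}g(J(O_U))$, where $g(x)\propto e^{a\,{\rm clip}(x)}$, clipping is to $[-2t\sqrt k,2t\sqrt k]$, and $g$ is normalized so that $\omega_U$ is a state. Then $1/2\le g\le2$, $|g-1|\le16\varepsilon t\sqrt k$, and $g$ is $4\varepsilon$-Lipschitz.

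The states $\omega_U$ and $\rho_U^{\otimes k}$ agree after conditioning on $|J(O_U)|\le2t\sqrt k$. By Hoeffding's inequality, their trace distance is at most $2e^{-t^2/2}+4e^{-2t^2}\le1/(20n)$.

Put $X_i=d^k(\omega_{U_i}-\tau)$. For a unit vector $b\in\mathbb R^M$, let $F_{b,\lambda}=\|\sum_ib_iX_i\Pi_\lambda\|$. We use ${\rm KL}(q\|p)\le\sum_x(p(x)-q(x))^2/p(x)$, the bound $g\ge1/2$, and (1). They show that the supremum in the lemma is at most
$$\frac2M\sum_\lambda u_\lambda\sup_bF_{b,\lambda}^2.$$
Symmetrization and (3) give $\mathbb EF_{b,\lambda}\le C\varepsilon tk\sqrt{\log d}$.

Next we bound the Lipschitz constant of $F_{b,\lambda}$. Let $P_\pm$ be the eigenprojections of $O=O_U$. Write a Hermitian $H$ as $H_0+H_++H_+^\dagger$, where $H_+=P_+HP_-$ and $H_0$ commutes with $O$. Since $[J(O),J(H_+)]=2J(H_+)$,
$$[g(J(O)),J(H_+)]=J(H_+)\big(g(J(O)+2)-g(J(O))\big).$$
Apply Lemma 3.1(1) to the Hermitian and anti-Hermitian parts of $H_+$. This gives
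$$\|[g(J(O)),J(H)]\Pi_\lambda\|\le C\varepsilon\|\lambda\|_2\|H\|_{\rm HS}.$$
Thus $F_{b,\lambda}$ is $C\varepsilon\|\lambda\|_2$-Lipschitz. By (2), over a $1/2$-net of at most $5^M$ vectors $b$,
$$\mathbb E\sup_bF_{b,\lambda}^2\le C\varepsilon^2\big(t^2k^2\log d+M\|\lambda\|_2^2/d\big).$$
Finally, apply Lemma 3.1(3) to $I/d$. ∎

### 4.4 Proofs of Theorems 1.2 and 1.4

On a qubit, $((I\pm\varepsilon Z)/2)^{\otimes j}$ is within trace distance $\frac12\sqrt{(1+\varepsilon^2)^j-1}$ of the maximally mixed state. The proof of Lemma 4.1 does not use $k\le d^2$. Taking $j=k$ and $j=nk$ in that argument gives the terms $\gamma/\sqrt k$ and $1/\sqrt{nk}$.

For the other terms, work in a subspace whose dimension $d_0$ is the largest even integer at most $\min\{M,d\}$. If $k>d_0^2$, the terms just proved dominate both minima up to constants. So assume $k\le d_0^2$. Since $-O_U$ has the law of $O_U$, each of Lemmas 4.2 and 4.3 supplies a fixed list for which its bound holds on average over both signs.

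For Theorem 1.2, let $\varepsilon$ be $c_0$ times the stated minimum, with $c_0$ small. The first two terms in Lemma 4.2 are $O(c_0\gamma)$. Comparing power series and then using convexity gives
$$\chi\le e^{k\varepsilon^2}-1\le c_0^2(e^\Lambda-1).$$
So the third term is $O(c_0^2\gamma)$, and it vanishes if $k=1$. Lemma 4.1(1) applies.

For Theorem 1.4, again let $\varepsilon$ be $c_0$ times the stated minimum. The hypothesis of Lemma 4.3 holds, and its bound is $O(c_0^2/n)$. Lemma 4.1(2) applies. ∎

## 5 Shadow tomography algorithms

### 5.1 Clipping around the median

We use a standard variant of the truncated mean.

**Lemma 5.1.** Suppose $\mathbb EX=\theta$, $\Pr[|X-\theta|>R]\le\gamma$ and $\mathbb E(|X-\theta|-R)_+\le\gamma R$. Given $n$ independent samples after $\gamma$-corruption, clip them to within $2R$ of their median and average. The error is at most $14\gamma R$ with probability at least $1-3e^{-n\gamma^2/2}$.

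*Proof.* Let $\mathcal I=[\theta-R,\theta+R]$. By Hoeffding's inequality, two events hold with the stated probability. At most $2\gamma n$ clean samples lie outside $\mathcal I$, and the clean samples clipped to $\mathcal I$ have average within $2\gamma R$ of $\theta$.

Then all but $3\gamma n$ reported samples are unchanged and lie in $\mathcal I$, so the median lies in $\mathcal I$. The algorithm's clipping interval thus contains $\mathcal I$ and lies within $3R$ of $\theta$. The two clipped lists differ in at most $3\gamma n$ entries, each by at most $4R$. ∎

### 5.2 A reference state

We need an actual state that predicts a fresh random observable. The proof follows the iterated pretty good measurement and minimax method of [JHL26, GPS+26]. We give it in full because we need this form of the conclusion.

**Lemma 5.2.** Let $\nu$ be a distribution on Hermitian matrices of norm at most one, and let $m,T\ge1$ be integers. There is a measurement on $m$ copies that outputs the description of a state $\sigma$ such that, for every $\rho$ and an independent $Y\sim\nu$,
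$$\Pr\big[|\operatorname{Tr}[Y(\rho-\sigma)]|>30T^{3/2}/\sqrt m\big]\le3\cdot2^{-T}.$$

*Proof.* The claim is trivial for $m<T$. Otherwise put $m_0=\lfloor m/T\rfloor$ and $z=\sqrt{m_0}$. First suppose that $\rho=\rho_a$ is drawn from a known finite prior $\pi$.

*One measurement.* Let $\tau_a=\pi_a\rho_a^{\otimes m_0}$ and $\tau=\sum_a\tau_a$. The pretty good measurement $\{\tau^{-1/2}\tau_b\tau^{-1/2}\}_b$ returns a label $b$ with marginal law $\pi$. For real numbers $f_a$, a Hermitian $G$, and $F=\sum_af_a\tau_a$,
$$\mathbb Ef_af_b=\|\tau^{-1/4}F\tau^{-1/4}\|_{\rm HS}^2\ge2\operatorname{Tr}[FG]-\|\tau^{1/4}G\tau^{1/4}\|_{\rm HS}^2\ge2\operatorname{Tr}[FG]-\operatorname{Tr}[\tau G^2].$$
This yields the inequality of Mishra, Lami and Wilde (see [GPS+26, Section 2.4.1]):
$$\mathbb E(f_a-f_b)^2\le2\sum_a\operatorname{Tr}[\tau_a(G-f_aI)^2].\tag{7}$$

*Iteration.* Apply this measurement $T$ times to fresh copies, each time using the current posterior as the prior. Output a sample $\sigma$ from the final posterior. The procedure does not depend on $Y$.

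For the analysis, fix $Y$ and put $\theta_a=\operatorname{Tr}[Y\rho_a]$, $R_t=10t/z$ and $\mu_0=0$. Define
$$\phi_t(x)=\operatorname{sgn}(x-\mu_t)(|x-\mu_t|-R_t)_+.$$
If step $t+1$ returns $b$, set $\mu_{t+1}=\mu_t+\phi_t(\theta_b)$. Let $s_t=(R_t-|\theta_a-\mu_t|)_+$ and $\Psi_t=\mathbb Ee^{-zs_t}$, so that $\Psi_0=1$.

Measuring $J(Y)/m_0$ on $\rho_a^{\otimes m_0}$ would give $\theta_a+D$, with $\Pr[|D|>x]\le2e^{-z^2x^2/2}$. We have $|\phi_t(\theta_a+D)-\phi_t(\theta_a)|\le(|D|-s_t)_+$. Integrating the tail gives
$$\mathbb E_D(|D|-s_t)_+^2\le4z^{-2}e^{-z^2s_t^2/2}\le7z^{-2}e^{-zs_t}.$$
Apply (7) conditionally on the history, with $f_a=\phi_t(\theta_a)$ and $G=\phi_t(J(Y)/m_0)$. It shows that $\Delta=|\phi_t(\theta_a)-\phi_t(\theta_b)|$ satisfies $\mathbb E(z\Delta)^2\le14\Psi_t$.

Since $|\theta_a-\mu_{t+1}|\le R_t-s_t+\Delta$, we have $s_{t+1}\ge s_t+10/z-\Delta$. Splitting on the event $z\Delta\le8$ gives
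$$\Psi_{t+1}\le(e^{-2}+14/64)\Psi_t\le\Psi_t/2.$$
Thus $|\theta_a-\mu_T|<R_T$ except with probability $2^{-T}$. The same holds for the posterior sample. Therefore $|\operatorname{Tr}[Y(\rho-\sigma)]|\le2R_T\le29T^{3/2}/\sqrt m$ except with probability $2\cdot2^{-T}$.

*Removing the prior.* Restrict inputs and outputs to a finite $\eta$-net of states in trace norm. The failure probability, averaged over $Y\sim\nu$, is bilinear in the prior and the POVM. By the minimax theorem, one POVM has the above guarantee on the whole net. Passing to an arbitrary state adds at most $\eta$ to the error and $m\eta$ to the failure probability. Take $\eta$ small enough. ∎

### 5.3 Proof of Theorem 1.3(a)

**The meter.** Let $w=2\pi\sqrt M$. Let $\varphi(y)=w^{-1/2}\cos(\pi y/2w)$ on $[-w,w]$, and zero elsewhere. A *weak measurement* of a Hermitian operator $J$ has Kraus operators $\varphi(y-J)$, $y\in\mathbb R$. Its outcome is distributed as a sharp measurement of $J$ plus independent centered noise in $[-w,w]$.

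Let $P$ have density $|\hat\varphi|^2$, where $\hat\varphi$ is the unitary Fourier transform. Then $P$ is symmetric and
$$\mathbb EP^2=\int(\varphi')^2=\frac1{16M},\qquad\int\varphi(y-a)\varphi(y-b)\,dy=\mathbb Ee^{\mathrm iP(a-b)}.$$
Averaged over its outcome, the weak measurement is therefore the channel
$$\omega\mapsto\mathbb E\,e^{\mathrm iPJ}\omega e^{-\mathrm iPJ}.\tag{8}$$

**Corrected observables.** Define recursively
$$Q_i=\Phi_{i-1}^{-1}\circ\cdots\circ\Phi_1^{-1}(O_i),\qquad\Phi_i(X)=\mathbb E\,e^{-\mathrm iPQ_i}Xe^{\mathrm iPQ_i}.$$
We claim that each $Q_i$ is well defined and Hermitian, with $\|Q_i\|\le2$. If this holds for some index $j$, Taylor's theorem and $\mathbb EP=0$ give
$$\|\Phi_j(X)-X\|\le\tfrac12\mathbb EP^2\,\|[Q_j,[Q_j,X]]\|\le\frac{\|X\|}{2M}.$$
So $\Phi_j$ is invertible on Hermitian matrices, with inverse of norm at most $(1-\frac1{2M})^{-1}$. The claim follows by induction, since $(1-\frac1{2M})^{-M}\le2$.

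For independent copies $P_1,P_2,\dots$ of $P$, put
$$V_i=e^{\mathrm iP_{i-1}Q_{i-1}}\cdots e^{\mathrm iP_1Q_1},\qquad Y_i=V_i^\dagger Q_iV_i.$$
By construction,
$$\mathbb EY_i=\Phi_1\circ\cdots\circ\Phi_{i-1}(Q_i)=O_i.\tag{9}$$
Let $\nu$ be the law of $(Y_i-O_i)/3$ for uniform $i\in[M]$. It depends only on the observables. Set $m=\lceil k/2\rceil$, $\beta=\gamma/\sqrt k$ and $T=\lceil\log_2(6M/\beta)\rceil=O(L)$.

**Algorithm 1 (one round).**

1. Obtain $\sigma$ from $\lfloor k/2\rfloor$ copies by Lemma 5.2. If $k=1$, take $\sigma=I/d$.
2. Adjoin ancillas to the remaining copies to form $\rho^{\otimes m}\otimes\bar\sigma^{\otimes m}$, where the bar denotes entrywise conjugation.
3. For $i=1,\dots,M$, weakly measure $J_i=J(Q_i)\otimes I-I\otimes J(\bar Q_i)$, obtaining $y_i$.
4. Report the vector with entries $X_i=\operatorname{Tr}[O_i\sigma]+y_i/m$.

These steps form a single POVM on $k$ copies, the same in every round.

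**Lemma 5.3.** For every $\rho$ and $i$, we have $\mathbb EX_i=\theta_i$ and $|X_i-\theta_i|\le w/m+6$. Moreover, except with probability $\beta$,
$$|X_i-\theta_i|\le w/m+C_1L^{3/2}/\sqrt k,$$
where $C_1\ge6$ is a universal constant.

*Proof.* The deterministic bound follows from $|y_i|\le w+4m$. It also implies the last claim when $k=1$.

Condition on $\sigma$. To find the marginal law of $y_i$, we may average over the earlier outcomes using (8). We have
$$e^{\mathrm iPJ_j}=(e^{\mathrm iPQ_j})^{\otimes m}\otimes\big(\overline{e^{\mathrm iPQ_j}}\big)^{\otimes m}.$$
Hence the state before the $i$-th weak measurement is
$$\mathbb E\left[(V_i\rho V_i^\dagger)^{\otimes m}\otimes\big(\overline{V_i\sigma V_i^\dagger}\big)^{\otimes m}\right],$$
where $V_i$ is independent of $\sigma$.

Given $V_i$ and $\sigma$, a sharp measurement of $J_i$ gives a sum $S$ of $2m$ independent variables in $[-2,2]$. Its mean is $m\operatorname{Tr}[Y_i(\rho-\sigma)]$. Writing $\xi$ for the meter noise, we obtain in distribution
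$$X_i-\theta_i=\frac\xi m+\frac{S-\mathbb E[S\mid V_i,\sigma]}m+\operatorname{Tr}[(Y_i-O_i)(\rho-\sigma)].$$
All three terms are centered, the last by (9) and independence.

The first term has modulus at most $w/m$. By Hoeffding's inequality, the second is $O(\sqrt{L/k})$ except with probability $\beta/2$. By Lemma 5.2, for each fixed $i$ the third is $O(L^{3/2}/\sqrt k)$ except with probability $3M2^{-T}\le\beta/2$. ∎

Take $R=w/m+\min\{6,C_1L^{3/2}/\sqrt k\}$. By Lemma 5.3,
$$\Pr[|X_i-\theta_i|>R]\le\beta\le\gamma,\qquad\mathbb E(|X_i-\theta_i|-R)_+\le6\beta\le\gamma R.$$
Apply Lemma 5.1 to each coordinate and take a union bound. The error is at most $14\gamma R$, which proves (a). ∎

For $k\le\sqrt M$ the deterministic bound already gives error $O(\gamma\sqrt M/k)$. In that range one can take $\sigma=I/d$, and the measurement is explicit.

### 5.4 Proof of Theorem 1.3(b)

**The measurement.** Let $\mu$ be the law of $W=GG^\dagger$, where $G\in\mathbb C^{d\times r}$ has independent standard complex Gaussian entries. By invariance, $\int W^{\otimes k}d\mu=\sum_\lambda c_\lambda\Pi_\lambda$. Since $W$ has rank $\min\{r,d\}$, we have $c_\lambda>0$ whenever $h(\lambda)\le r$.

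Put $\Pi=\sum_{h(\lambda)\le r}\Pi_\lambda$. We use the POVM with density
$$\sum_{h(\lambda)\le r}c_\lambda^{-1}\Pi_\lambda W^{\otimes k}$$
with respect to $\mu$, together with an outcome $\perp$ for $I-\Pi$. By Lemma 3.1(2) and the choice of $r$, $\Pr[\perp]\le\gamma$.

**Lemma 5.4.** Let $K=zH$, with $H$ Hermitian and $|\operatorname{Re}z|\,\|H\|<1$. Put $A=(I-K)^{-1}$. The outcome on $\rho^{\otimes k}$ satisfies
$$\mathbb E\big[e^{\operatorname{Tr}[KW]};\,W\ne\perp\big]=\det(A)^r\operatorname{Tr}[\Pi A^{\otimes k}\rho^{\otimes k}].$$

*Proof.* For real $z$, the weight $e^{\operatorname{Tr}[KW]}$ changes the covariance of each column of $G$ to $A$, and multiplies the total mass by $\det(A)^r$. Since $(A^{1/2})^{\otimes k}$ commutes with each $\Pi_\lambda$,
$$\int e^{\operatorname{Tr}[KW]}W^{\otimes k}d\mu=\det(A)^rA^{\otimes k}\sum_\lambda c_\lambda\Pi_\lambda.$$
Both sides are analytic in the stated strip, so the identity holds throughout it. Now apply Born's rule. ∎

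Fix $O=O_i$ and $\theta=\theta_i$, and put $s=\max\{\sqrt k,B\sqrt r\}$. We must achieve error $O(\gamma s/k)$.

**A coarse estimate.** Let $X=(\operatorname{Tr}[OW]-r\operatorname{Tr}O)/k$, with $X=0$ on $\perp$. Apply Lemma 5.4 with $K=zO$ and $z=\pm1/(4s)$. Here $A\succ0$, so the trace is at most $\operatorname{Tr}[A\rho]^k$. For $|y|\le1/4$ we have $-\log(1-y)\le y+y^2$ and $(1-y)^{-1}\le1+y+2y^2$. Hence
$$\mathbb E[e^{zk(X-\theta)};\,W\ne\perp]\le e^{z^2(rB^2+2k)}\le e^{3/16}.$$
Thus $\Pr[|X-\theta|>16s/k]\le0.06$. The median $\tilde\theta$ of the reported values is within $16s/k$ of $\theta$, except with probability $e^{-cn}$.

**A bounded statistic.** Set $u=1/(40s)$ and
$$A=\tfrac12\big(I+\sqrt{I-4u^2O^2}\big)+\mathrm iuO.$$
This matrix is normal. Its eigenvalues have the form $(1+e^{\mathrm i\phi})/2$, with inverses $1-\mathrm i\tan(\phi/2)$. So $K=I-A^{-1}$ is anti-Hermitian, and $I-2u^2O^2\preceq A^\dagger A\preceq I$. Define
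$$\zeta=\det(A)^{-r}e^{\operatorname{Tr}[KW]},$$
with $\zeta=0$ on $\perp$. For every possible outcome, $|\zeta|\le e^{2ru^2B^2}\le2$.

Let $a=\operatorname{Tr}[A\rho]$, so that $\operatorname{Im}a=u\theta$. By Lemma 5.4 and $\|A\|\le1$, we have $|\mathbb E\zeta-a^k|\le\Pr[\perp]\le\gamma$. The sampling error of the average is at most $\gamma$, except with probability $4e^{-cn\gamma^2}$. Corruption adds at most $4\gamma$. So the reported average $\hat\zeta$ satisfies $|\hat\zeta-a^k|\le6\gamma$.

**Decoding.** Using the principal root, output
$$E=\frac1u\operatorname{Im}\left[e^{\mathrm iu\tilde\theta}\big(\hat\zeta e^{-\mathrm iku\tilde\theta}\big)^{1/k}\right].$$
Since $1-2u^2\le\operatorname{Re}a\le1$, we have $|\log a-\mathrm iu\theta|\le4u^2$. Therefore $v=k(\log a-\mathrm iu\tilde\theta)$ satisfies $|v|\le0.4+4ku^2\le1/2$. It follows that
$$\hat\zeta e^{-\mathrm iku\tilde\theta}=e^v(1+\xi),\qquad|\xi|\le10\gamma\le0.1.$$
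The expression in brackets thus equals $a(1+\xi)^{1/k}$. Hence $|E-\theta|=O(\gamma/(ku))=O(\gamma s/k)$. A union bound over the observables proves (b). ∎

### 5.5 Proof of Theorem 1.3(c)

Theorem 1.1 of [GPS+26] states that, in any dimension, $O(\log M\log(M/\delta)/\varepsilon^2)$ copies suffice to estimate $M$ bounded observables within $\varepsilon$ with probability $1-\delta$. One round therefore has error $O(\log(M)/\sqrt k)$ with probability $0.9$.

Take coordinatewise medians over the rounds. This succeeds unless more than $0.4n$ clean rounds are inaccurate. That event has probability at most $\min\{1/4,e^{-0.18n}\}$, by the Markov and Hoeffding inequalities. In particular, for $\delta=1/3$ part (c) holds for every $n\ge1$. ∎

## 6 The optimal tradeoff

*Proof of Corollary 1.5.* For part 1, note that $\Lambda\ge c\min\{1,\gamma^2M/(k\log M)\}$. The larger of the bounds in Theorems 1.2 and 1.4 then gives the lower bound.

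For the upper bound, put $\gamma'=\max\{\gamma,C\sqrt{\log(M)/n}\}$. If $\gamma'\le1/100$, use the best part of Theorem 1.3 with $\gamma'$ in place of $\gamma$, noting that $\log(1/\gamma')\le\log n$. Otherwise $n=O(\log M)$, and part (c) is already within a power of $\log M$ of the claimed rate.

For part 2, the condition on $k$ makes the first term of Theorem 1.3(a) dominant. The condition on $d$ gives $\sqrt M/k\le\sqrt d/k^{3/4}$. Put $x=\gamma\sqrt{M/k}$, so that $x\le1/\sqrt{\log M}$. Then $\Lambda\ge\log(1+x^2)\ge cx^2$, and the minimum in Theorem 1.2 is $\Omega(x/\sqrt k)=\Omega(\gamma\sqrt M/k)$. ∎

## References

- [Aar18] S. Aaronson. Shadow tomography of quantum states. STOC 2018.
- [ABC+25] M. Aliakbarpour, V. Braverman, N.-H. Chia, C.-Y. Lin, Y. Liu, A. Oufkir, Y.-C. Shen. Shadow tomography against adversaries. arXiv:2512.05451.
- [ABCL25] M. Aliakbarpour, V. Braverman, N.-H. Chia, Y. Liu. Adversarially robust quantum state learning and testing. arXiv:2508.13959.
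- [BLN25] A. Bluhm, C. Lancien, I. Nechita. Random measurements are almost maximally incompatible. arXiv:2507.20600.
- [CCHL21] S. Chen, J. Cotler, H.-Y. Huang, J. Li. Exponential separations between learning with and without quantum memory. FOCS 2021.
- [CGY24] S. Chen, W. Gong, Q. Ye. Optimal tradeoffs for estimating Pauli observables. FOCS 2024.
- [CGZ26] S. Chen, W. Gong, S. Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952.
- [CLL24] S. Chen, J. Li, A. Liu. An optimal tradeoff between entanglement and copy complexity for state tomography. STOC 2024.
- [COPW26] S. Chen, R. O'Donnell, A. Pelecanos, J. Wright. Online shadow tomography matching the classical bounds. arXiv:2607.29686.
- [GPS+26] S. Grewal, A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Pretty good shadow tomography. arXiv:2610.06781.
- [JHL26] F. G. Jeronimo, Q. Huang, L. Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345.
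- [KGKB25] R. King, D. Gosset, R. Kothari, R. Babbush. Triply efficient shadow tomography. PRX Quantum, 2025.
- [KLMR26] U. Keskin, J. Luo, M. Majid, M. Radzihovsky. Tight lower bounds for state tomography with limited entanglement. arXiv:2609.05718.
- [KWM24] R. King, K. Wan, J. McClean. Exponential learning advantages with conjugate states and quantum memory. PRX Quantum, 2024.
- [Li26] D. Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995.
- [LT91] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- [MM13] E. Meckes, M. Meckes. Spectral measures of powers of random matrices. Electron. Commun. Probab., 2013.
- [PSTW25] A. Pelecanos, J. Spilecki, E. Tang, J. Wright. Mixed state tomography reduces to pure state tomography. Preprint, 2025.
- [PSW26] A. Pelecanos, J. Spilecki, J. Wright. The debiased Keyl's algorithm: A new unbiased estimator for full state tomography. 2026.
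- [Sin25] P. Sinha. Dimension independent and computationally efficient shadow tomography. STOC 2025.
- [TC12] M. Tsang, C. Caves. Evading quantum mechanics: Engineering a classical subsystem within a quantum environment. Phys. Rev. X, 2012.
- [Tro15] J. Tropp. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn., 2015.
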